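# Lossless entanglement transport through a random-matrix chain with a finite localization length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much entanglement can be created between the ends of the single-term Szyniszewski–Schomerus chain by measuring its interior patches from left to right, with feed-forward and knowledge of the bonds. For complex Gaussian bonds, large patch dimension $d$, and $L\le\exp(d/\ln^{40}d)$ patches, the optimum is $\ln\max\{d/L,\sqrt d\}+O(\ln\ln d)$ with high probability. The decay thus stops when about half of the qubits of a patch remain, and these can be carried along with no loss for any measurement outcome. If all bonds equal one Gaussian matrix, this transport works at every length. For each $d\ge5$ we also obtain an open set of translation-invariant matrix-product states, with no symmetry imposed, whose entanglement length under adaptive measurements is infinite.

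---

Szyniszewski and Schomerus [1] extended Page's law to systems with a finite localization length by joining ergodic patches through random matrices. The most strongly localized member of their structured family consists of a single term,

$$\psi_{a_1\dots a_L}=\prod_{j=1}^{L-1}(V_j)_{a_{j+1}a_j},\qquad a_j=1,\dots,d. \tag{1}$$

We take the entries of each bond $V_j$ to be independent complex Gaussians of variance $1/d$. The entanglement across a cut is essentially that of the two adjacent patches, and in this sense the localization length is two patches.

There is also an operational entanglement length: the distance over which two sites can be entangled by measuring the others [2]. Here we study this length for the state (1). With $N_0=\log_2d$ qubits per patch, we find that $N_0/2-O(\log N_0)$ of them can be transported exactly, over a distance doubly exponential in $N_0$. The fraction one half is optimal for sequential measurements. We first state the results, then construct the measurements and prove the converse. Finally, we show that lossless transport occurs on an open set of matrix-product states.

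***Premise and background.—*** Let $D_v$ be the diagonal matrix with diagonal $v\in\mathbb C^d$. Projecting each interior patch $j$ on $\bar v_j$ leaves the ends in the state with coefficient matrix

$$T=V_{L-1}D_{v_{L-1}}\cdots V_2D_{v_2}V_1. \tag{2}$$

A *measurement* is a finitely supported probability measure $\mu$ on the sphere $|v|^2=d$ with $\int vv^\dagger d\mu=I$, that is, a rank-one POVM. A *sweep* measures patches $2,\dots,L-1$ in order. Each measurement may depend on the bonds and on earlier outcomes.

More generally, a *separable measurement* is a finitely supported probability measure on tuples of such vectors with $\int\bigotimes_jv_jv_j^\dagger\,d\mu=I$. This covers all finite local protocols with classical communication that end in rank-one outcomes. An outcome has Born probability $\|T\|_2^2\,d\mu/\|\psi\|^2$. We write $E_\to$ and $E_{\rm sep}$ for the supremum of the Born-averaged entanglement entropy of the ends over sweeps and over separable measurements.

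For fixed outcomes in the Fourier basis, (2) is a product of Ginibre matrices. Its Lyapunov exponents are separated by gaps of order $1/d$ at the top of the spectrum [3], as in the disordered wires that motivate Ref. [1]. Such products also describe purification by repeated measurement [4].

For matrix-product states, an infinite entanglement length is known in the AKLT chain [5] and in certain symmetry-protected phases [6]. Teleportation with linear Pauli feed-forward requires such order [7]. Wahl, Pérez-García and Cirac [8] characterized long-range localizable entanglement by polynomial equations, for one basis used on all sites and with adaptive strategies excluded. In a fixed basis, generic states lose their entanglement exponentially [9]. Collective measurements on many copies attain the minimal cut entropy [10], but we have only one copy.

Our starting point is the observation of Gregoratti and Werner [11] that a measurement is harmless if every outcome acts as a multiple of an isometry. On a $k$-dimensional code this imposes $k^2$ quadratic equations on $v$, which suggests $k\sim\sqrt d$. Barvinok and Rudelson [12] give a criterion for the existence of one solution, which random systems meet for up to order $\sqrt d$ equations. Proportionally many independent Gaussian equations are treated in Ref. [13]. We need nearly $d$ strongly dependent equations, and enough exact solutions to resolve the identity. Each solution must also produce a code on which the construction can be repeated.

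***Key features.—*** Throughout, $\ell=\ln d$, and $c,C$ are positive constants independent of $d$ and $L$. "With high probability" means with probability tending to one as $d\to\infty$, uniformly in the stated range of $L$.

**Theorem 1 (lossless transport).** *Let $k=\lfloor\sqrt d/\ell^{20}\rfloor$. Suppose the bonds are independent and $3\le L\le\exp(d/\ell^{40})$. With high probability there is a sweep for which every outcome leaves the ends with exactly $k$ nonzero Schmidt weights, all in $[c/k,C/k]$. These weights depend only on the first outcome.*

*If all bonds equal one Gaussian matrix, the same holds with high probability simultaneously for all $L\ge3$.*

**Theorem 2 (optimal entanglement).** *For independent bonds and $3\le L\le\exp(d/\ell^{40})$, with high probability*

$$E_\to=\ln\max\{d/L,\;d^{1/2}\}+O(\ln\ln d), \tag{3}$$

$$E_\to\le E_{\rm sep}\le\ln\max\{d/L,\;d^{2/3}\}+O(\ln\ln d). \tag{4}$$

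Some limit on $L$ is unavoidable for independent bonds. A long enough chain contains stretches of bonds close to the all-ones matrix, across which the state nearly factorizes.

The logarithms in Theorem 1 make it informative only for very large $d$. The next result shows that the effect already occurs at $d=5$.

**Theorem 3 (an open set of wires).** *Let $k\ge2$ and $d\ge k^2+1$. There is a nonempty open set of tensors $(A^1,\dots,A^d)\in(\mathbb C^{d\times d})^d$, all injective after blocking two sites, with the following property. For every $L\ge3$, the state*

$$\psi_{a_1\dots a_L}=(A^{a_{L-1}}\cdots A^{a_2})_{a_La_1}$$

*admits a local filter on site 1, succeeding with probability at least $k/2d$, after which a sweep produces a maximally entangled state of Schmidt rank $k$ for every outcome. In particular, $E_\to\ge(k/2d)\ln k$ for all $L$.*

In the proofs, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms, and $\circ$ is the entrywise product. A matrix is *hollow* if it is Hermitian with zero diagonal. The torus $\mathbb T=\{v:|v_a|=1\text{ for all }a\}$ carries the uniform probability measure $\nu$.

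We use Talagrand's convex concentration inequality [14] in the following form. If $F\ge0$ is convex and $b$-Lipschitz on $\mathbb C^n$ and is evaluated at independent uniform phases, then

$$\mathbb P\big(F^2\le\tfrac14\mathbb EF^2\big)\le C\exp(-c\,\mathbb EF^2/b^2). \tag{5}$$

***Measurements that reveal nothing.—*** The main tool is a deterministic statement about quadratic equations.

**Lemma 1.** *Fix $c_0>0$ and let $d$ be large. Let $B_1,\dots,B_m$ be hollow, with $m\le d/\ell^3$, and put $B_z=\sum_iz_iB_i$. Assume:*

*(i) $\sum_i\|B_i\|_2^2\le\ell^{-30}$.*

*(ii) For each unit $z\in\mathbb R^m$, some block $(B_z)_{S,S^c}$ has at least $c_0d/\ell$ singular values that are at least $c_0/d$.*

*Let $\mathcal N\subset\mathbb T$ be open with $\nu(\mathcal N)\le e^{-c_0d}$. Then there is a measurement supported on*

$$\Omega=\{v\in\mathbb T:\ v^\dagger B_iv=0\text{ for all }i,\ \ \operatorname{dist}(v,\mathbb T\setminus\mathcal N)\le1/d\}.$$

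*Proof.* Let $\mathcal H\neq\{0\}$ be the space of hollow matrices orthogonal to all $B_i$. For $v\in\Omega$ we have $vv^\dagger-I\in\mathcal H$. Since $\Omega$ is compact, separation and Carathéodory's theorem reduce the claim to this: every nonzero linear functional on $\mathcal H$ is positive at some $vv^\dagger-I$ with $v\in\Omega$.

Normalize the functional with respect to the operator norm. By Hahn–Banach it equals $\operatorname{tr}(Q\,\cdot)$ with $Q$ Hermitian and $\|Q\|_1=1$. There is also $H\in\mathcal H$ with $\|H\|=1$ and $\operatorname{tr}QH=1$. Put

$$\tau=\ell^{-3},\qquad\Theta=d/\ell^2,\qquad\Sigma=|Q|+\tau^{-10}\sum_iB_i^2,$$

so that $\operatorname{tr}\Sigma\le2$. On $\mathbb T$ define

$$f_i=v^\dagger B_iv,\quad q=v^\dagger Qv-\operatorname{tr}Q,\quad s=v^\dagger\Sigma v,\quad h=(1-q/\tau)_+ .$$

We will find a point with $f=0$ and $q>0$ by cooling the Gibbs measure with energy and partition function

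$$U=\lambda|f|^2+\Theta(h^2+\tau^3s),\qquad\mathcal Z(\lambda)=\int e^{-U}d\nu .$$

Derivatives are taken in the angles of $v$. With $J_vw=2\operatorname{Im}(\bar v\circ w)$, every Hermitian $Y$ satisfies

$$\nabla(v^\dagger Yv)=J_vYv,\qquad\Delta(v^\dagger Yv)=-2(v^\dagger Yv-\operatorname{tr}Y). \tag{6}$$

*Step 1: almost all points are regular.* Let $\mathcal E$ be spanned by the eigenvectors of $Q$ and of $\Sigma$ whose eigenvalues exceed $1/(\tau d)$ in modulus. Then $\dim\mathcal E\le3\tau d$. Call $v$ *regular* if

$$|J_v(B_zv+w)|\ge\frac{|z|}{\ell\sqrt d}\quad\text{for all }z\in\mathbb R^m\text{ and }w\in\mathcal E\text{ with }|w|\le d^3|z|. \tag{7}$$

Fix a unit $z$ and a vector $w$, take $S$ from (ii), and condition on $v_S$. The $S$-components of $J_v(B_zv+w)$ are affine in $v_{S^c}$. Their linear part is $x\mapsto2\operatorname{Im}Yx$, where $Y=D_{v_S}^\dagger(B_z)_{S,S^c}$. This real map times its transpose equals $4\operatorname{Re}YY^\dagger\succeq2YY^\dagger$.

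By (ii), the left side of (7) is therefore at least $(c_0/d)|Pv_{S^c}-x_0|$. Here $P$ is a real orthogonal projection of rank at least $c_0d/\ell$, and $x_0$ is fixed. The mean square of $|Pv_{S^c}-x_0|$ is at least half that rank. By (5), the left side of (7) exceeds $c/\sqrt{d\ell}$ except with probability $Ce^{-cd/\ell}$.

A $d^{-2}$-net of the pairs $(z,w)$ has at most $e^{C\tau d\ell}=e^{Cd/\ell^2}$ points, and passing to it costs $O(d^{-3/2})$. Hence the irregular points have measure at most $e^{-cd/\ell}$.

*Step 2: an initial bound.* Draw a complex Gaussian vector $g$ with covariance $I+H/2$. Replace it by zero unless $\|g\|_\infty\le\ell$ and $|g|^2\le3d$. The replacement has superpolynomially small probability. Given $g$, draw $v$ with density

$$\prod_a\big(1+2\kappa\operatorname{Re}\bar g_av_a\big),\qquad\kappa^2=8\tau.$$

The coordinates are then independent with means $\kappa g_a$. The squared $L^2(\nu)$ norm of this density is at most $e^{48\tau d}$, and the same holds after averaging over $g$.

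For hollow $Y$, the form $v^\dagger Yv$ has conditional mean $\kappa^2g^\dagger Yg$ and conditional variance at most $C(\|Y\|_2^2+|Yg|^2)$. Consequently,

$$\mathbb E\,v^\dagger Yv=4\tau\operatorname{tr}YH+O(\|Y\|_2/d),\qquad\mathbb E(v^\dagger Yv)^2\le C\big(\|Y\|_2^2+(\operatorname{tr}YH)^2\big).$$

Applying this to the $B_i$ and to the hollow parts of $Q$ and $\Sigma$ gives

$$\mathbb E|f|^2\le C\tau^{10},\qquad\mathbb Eq\ge3\tau,\qquad\mathbb Eq^2\le C,\qquad\mathbb Es\le3.$$

By the Cauchy–Schwarz and Markov inequalities, the event $\{q\ge\tau,\ s\le C\tau^{-2},\ |f|^2\le C\tau^8\}$ has probability at least $c\tau^2$. The $L^2$ bound shows that its $\nu$-measure is at least $e^{-C\tau d}$. For $\lambda_0=d\tau^{-7}$ we have $U\le C\tau d$ on this event, so

$$\mathcal Z(\lambda_0)\ge e^{-C\tau d}. \tag{8}$$

*Step 3: cooling.* Suppose $\lambda_0\le\lambda\le d^8$ and $\mathcal Z(\lambda)\ge e^{-\Theta/2}$. Gibbs averages obey $\langle U\rangle\le-\ln\mathcal Z$, so $\langle h^2\rangle\le1$ and $\langle s\rangle\le\tau^{-3}$. From (6),

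$$\Delta|f|^2\le8\tau^{10}s,\qquad\Delta s\le4,\qquad\Delta h^2\le8\tau^{-2}s+1.$$

The function $U$ is $C^{1,1}$, so integration by parts gives

$$\langle|\nabla U|^2\rangle=\langle\Delta U\rangle\le8\lambda\tau^7+Cd\tau^{-5}. \tag{9}$$

On the other hand,

$$\nabla U=J_v(B_{2\lambda f}v+w+w'),\qquad w+w'=\Theta(\tau^3\Sigma-2h\tau^{-1}Q)v.$$

Here $w\in\mathcal E$ collects the large eigenvalues of $\Sigma$ and $Q$. We have $|w|\le d^3$ and $|w'|\le(1+2h)\tau^{-2}\sqrt d$. At a regular point, either $2\lambda|f|<1$ or (7) applies with $z=2\lambda f$. In both cases,

$$\lambda^2|f|^2\le1+C\ell^2d\,\big(|\nabla U|^2+|w'|^2\big).$$

The irregular points have Gibbs weight at most $e^{\Theta/2-cd/\ell}$, which is negligible because $\lambda|f|\le d^9$. With (9) we obtain

$$-\partial_\lambda\ln\mathcal Z=\langle|f|^2\rangle\le C\ell^2\Big(\frac{d\tau^7}{\lambda}+\frac{d^2\tau^{-5}}{\lambda^2}\Big).$$

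The integral of the right side over $[\lambda_0,d^8]$ is at most $C\tau d=o(\Theta)$. By (8) and continuity, the bound $\mathcal Z\ge e^{-\Theta/2}$ therefore persists up to $\lambda=d^8$.

*Step 4: an exact solution.* At $\lambda=d^8$, the points with $U>3\Theta/4$ contribute at most $e^{-3\Theta/4}$ to $\mathcal Z$. The irregular points and $\mathcal N$ contribute at most $e^{-cd/\ell}$. So some regular $v\notin\mathcal N$ has $U\le3\Theta/4$, which implies $q\ge\tau/8$ and $|f|\le d^{-7/2}$.

The derivative $f'$ is $4\sqrt d$-Lipschitz. By (7), its $m$th singular value is at least $1/(2\ell\sqrt d)$ within distance $d^{-2}$ of $v$. Follow the Newton flow with velocity $-(f')^+f$, where $+$ denotes the pseudoinverse. Along it $f$ decays as $e^{-t}$, and the total length is at most $2\ell d^{-3}<d^{-2}$. Its limit lies in $\Omega$ and has $q\ge\tau/8-2d^{-3/2}>0$. ∎

***Application to the Gaussian chain.—*** We first normalize the bonds. Define

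$$r_L(a)=1,\qquad r_j(a)=\sum_br_{j+1}(b)\,|(V_j)_{ba}|^2,\qquad W_j=D_{r_{j+1}}^{1/2}V_jD_{r_j}^{-1/2}.$$

Each $W_j$ has unit columns, and

$$T=W_{L-1}D_{v_{L-1}}\cdots W_2D_{v_2}W_1D_{r_1}^{1/2}. \tag{10}$$

**Lemma 2.** *There is $\alpha>0$ such that, for any fixed $\eta>0$, the following holds with high probability in both settings of Theorem 1. Every $r_j$ has $\max r_j\le2\min r_j$, and every $W=W_j$, with $G=W^\dagger W$, satisfies:*

*(a) $\|W\|\le C$. Every submatrix of $W$ or $W^{\mathsf T}$ with at most $\alpha d$ columns and at least $(1-\alpha)d$ rows has least singular value at least $c$. These constants do not depend on $\eta$.*

*(b) $\sum_{a\ne b\in S}|G_{ab}|^2\le\ell^{-30}$ whenever $|S|\le2k$.*

*(c) Let $M$ be Hermitian of rank at most $k$, with $\|M\|_2=1$ and at least $\eta d^2$ entries of modulus at least $\eta/d$. Then some block $(G\circ M)_{S,S^c}$ has at least $c_\eta d/\ell$ singular values that are at least $c_\eta/d$.*

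*Proof.* For independent bonds, $r_{j+1}$ is independent of $V_j$. If its entries lie within a factor 2 of each other, Bernstein's inequality places every $r_j(a)$ between $3/4$ and $5/4$ times the mean of $r_{j+1}$, except with probability $e^{-cd}$. This propagates the bound on $r_j$.

For equal bonds put $\epsilon=C\sqrt{\ell/d}$. With high probability:

- all row and column sums of $|V_{ba}|^2$ lie within $\epsilon$ of 1;
- the off-diagonal entries of $V^\dagger V$ are at most $\epsilon$ in modulus;
- $\sum_b\big||V_{ba}|^2-1/d\big|\le3/4$ for all $a$, since this sum has mean $2/e$.

Suppose $r_{j+1}$ has mean 1 and deviates from it by at most $10\epsilon$. Then $r_j$ deviates from 1 by at most $8.5\epsilon$, and its mean by at most $\epsilon$. The relative deviation $10\epsilon$ is thus preserved at all lengths. This also gives $|G_{ab}|\le C\epsilon$ for $a\neq b$, and hence (b).

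In both settings, $W=PVP'$ with diagonal $P,P'$ whose entries lie in $[1/2,2]$. Property (a) follows from the standard singular-value bounds for Gaussian matrices [15]. For small $\alpha$, a union bound over the $e^{C\alpha\ln(1/\alpha)d}$ submatrices leaves failure probability $e^{-cd}$.

For (b) with independent bonds, take disjoint sets $S,S'$ of size at most $2k$. Condition on $P$ and on the columns $V_S$, with $\|V_S\|\le3$. Then $V_S^\dagger P^2V_{S'}$ is Gaussian, with at most $4k^2$ entries and covariance at most $C/d$. Its squared Hilbert–Schmidt norm exceeds $c\ell^{-30}$ with probability at most $\exp(-c'd/\ell^{30})$. This survives the union over sets and bonds. Averaging over all splittings of a set into two parts gives (b).

For (c), first fix $M,P,P'$. By averaging, some $S$ of size $\lfloor\alpha d\rfloor$ has $n\ge\alpha\eta d^2/2$ large entries of $M$ in $S\times S^c$. Condition on $V_S$, with least singular value at least $c$. The corresponding $n$ entries of $G\circ M$ are Gaussian with covariance at least $c\eta^2d^{-3}$. They lie within $\delta/\sqrt d$ of a given point with probability at most $(C_\eta\delta^2)^n$, which is at most $e^{-n}$ for a small constant $\delta$.

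A block with fewer than $R$ singular values at least $\delta/2d$ lies within $\delta/(2\sqrt d)$ of a bounded matrix of rank at most $R$. Nets of mesh $d^{-2}$ for that matrix and for $M,P,P'$ have combined size $e^{C(k+R)d\ell}$. For $R=c_\eta d/\ell$ with $c_\eta$ small, the union bound leaves failure probability $e^{-c_\eta'd^2}$. ∎

*Proof of Theorem 1.* A *code* is an isometry $X:\mathbb C^k\to\mathbb C^d$. Call it *spread* if

$$|(Xe)_{S^c}|\ge\gamma|e|\quad\text{for all }e\text{ and all }|S|\le\beta d.$$

The small constants $\beta\le\alpha$ and $\gamma$ will depend only on those in (a). We show that every spread code admits a measurement for which each $WD_vX$ is again a spread code.

Let $\mathcal N$ be the set of $v\in\mathbb T$ with $|(WD_vXe)_{S^c}|<2\gamma$ for some unit $e$ and some $|S|\le\beta d$. Fix $e$ and $S$, put $y=Xe$, and condition on the phases at the $\lfloor\alpha d\rfloor$ largest coordinates of $y$. In the remaining phases, $|(WD_vy)_{S^c}|$ is convex and $C/\sqrt{\alpha d}$-Lipschitz. Its conditional mean square is

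$$|(WD_vy_{\rm large})_{S^c}|^2+\sum_{a\ \rm remaining}|y_a|^2\,|(We_a)_{S^c}|^2\ \ge\ c,$$

by (a). For small $\gamma$, (5) shows that it falls below $3\gamma$ with probability at most $Ce^{-cd}$, with $c$ independent of $\beta$. For small $\beta$, a union over $S$ and a net of vectors $e$ gives $\nu(\mathcal N)\le e^{-cd}$.

Next let $Z_1,\dots,Z_{k^2}$ be an orthonormal basis of the Hermitian $k\times k$ matrices, and set $B_i=(G-I)\circ(XZ_iX^\dagger)^{\mathsf T}$. These matrices are hollow, and on $\mathbb T$

$$v^\dagger B_iv=\operatorname{tr}Z_i\big[(WD_vX)^\dagger WD_vX-I\big]. \tag{11}$$

With $p_a=(XX^\dagger)_{aa}$ we have $\sum_i\|B_i\|_2^2=\sum_{a\ne b}|G_{ab}|^2p_ap_b$. Since $0\le p_a\le1$ and $\sum_ap_a=k$, the vector $p$ is an average of indicators of $k$-element sets. So (b) implies hypothesis (i) of Lemma 1.

Because $X$ is spread, any product $XY$ has at least $\beta d$ rows of norm at least $\gamma\|Y\|_2/\sqrt d$. Apply this first to $M=XZX^\dagger$, with $Z$ Hermitian and $\|Z\|_2=1$, and then to the corresponding columns of $M$. It follows that $M$ has at least $\beta^2d^2$ entries of modulus at least $\gamma^2/d$. So (c), with $\eta=\min\{\beta^2,\gamma^2\}$, implies hypothesis (ii).

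Lemma 1 now supplies a measurement. For each outcome, $WD_vX$ is an isometry by (11), and it is spread because $2\gamma-C/d\ge\gamma$.

To start the sweep, measure patch 2 with the vectors $\sqrt{d/k}\sum_{a\in S}\pm e_a$, uniformly over signs and $k$-element sets $S$. By (a), the matrix $W_2D_vW_1D_{r_1}^{1/2}$ has exactly $k$ nonzero singular values, all within a constant factor of each other. Its range is spanned by $k$ columns of $W_2$, so it is spread for small $\gamma$, again by (a). Every later factor in (10) acts isometrically on the current range. The singular values therefore never change. ∎

***Statistical justification of the plateau.—*** We now prove Theorem 2. Theorem 1 already gives $E_\to\ge\frac12\ln d-O(\ln\ell)$.

*Short chains.* We have $\mathbb E\|\psi\|^2=d$. In the second moment, a pair of configurations gains a factor 2 for each shared bond, and it shares no more bonds than sites. Hence $\mathbb E\|\psi\|^4\le d^2(1+1/d)^L$. With high probability, therefore,

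$$d/2\le\|\psi\|^2\le2d\qquad\text{if }L\le\sqrt d+3. \tag{12}$$

For such $L$, measure in the Fourier basis and put $\varrho=T^\dagger T$. Each Ginibre factor sends the pair $(x,y)=(\mathbb E\operatorname{tr}\varrho^2,\ \mathbb E(\operatorname{tr}\varrho)^2)$ to $(x+y/d,\ y+x/d)$, starting from $(d,d^2)$. Thus $\mathbb E\operatorname{tr}\varrho^2\le CLd$. The entropy is at least the second Rényi entropy, so the inequalities of Jensen and Markov give, with high probability,

$$E_\to\ge-\ln\frac{\int\operatorname{tr}\varrho^2\,d\mu}{\|\psi\|^4}\ge\ln\frac dL-\ln\ell-C.$$

*Reduction to finitely many outcomes.* For the upper bounds, let $n=\min\{L-2,\lceil\sqrt d\rceil\}$. Factor $T=T'T_n$, where $T_0=V_1$ and $T_j=V_{j+1}D_{v_{j+1}}T_{j-1}$. Let $\psi'$ be the chain on the first $n+2$ patches. Every separable measurement has $\int\|T'\|_2^2d\mu=\omega$, where $\omega=\sum_ar_{n+2}(a)$. Lemma 2 and (12), applied to $\psi'$, give $\omega\le4\|\psi\|^2$.

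Round $v_2,\dots,v_{n+1}$ to a fixed $d^{-3}$-net of vectors with no zero entries. There are at most $e^{Cnd\ell}$ rounded sequences. Denote the resulting products by $\hat T_j$, and put $\varrho_j=\hat T_j^\dagger\hat T_j$. Expand $\hat T_n-T_n$ in the rounding errors and apply Cauchy–Schwarz on the sites that carry an error. Since every marginal of $\mu$ resolves the identity,

$$\int\|T'\|_2^2\,\|\hat T_n-T_n\|_2^2\,d\mu\le\big[(1+d^{-3})^n-1\big]^2\,\omega\|\psi'\|^2\le Cd^{-4}\omega. \tag{13}$$

Writing $\lambda_K$ for the $K$th largest eigenvalue, it suffices to prove

$$\int\|T'\|_2^2\,\lambda_K(\varrho_n)\,d\mu\le Cd^{-2}\omega. \tag{14}$$

Indeed, (13), (14) and Weyl's inequalities bound the Born-averaged Schmidt weight beyond rank $K$ by $C/d$. The average entropy is then at most $\ln K+O(1)$. This conclusion is trivial for $K>d$, so we assume $K\le d$.

*Sweeps.* We use $\phi=e_K^{1/K}$, where $e_K$ is the $K$th elementary symmetric function of the eigenvalues. Up to normalization this is one of Gour's concurrence monotones [16]. On nonnegative vectors it is concave, increasing and homogeneous, and $\lambda_K\le\phi\le\operatorname{tr}$.

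Let $\varrho_j^\circ$ be the diagonal part of $\varrho_j$ in an eigenbasis of $\varrho_{j-1}$, and put $\vartheta_j=\phi(\varrho_j)/\phi(\varrho_j^\circ)$. With high probability, the first $n+1$ bonds have norm at most 3 and squared column norms $1+O(\sqrt{\ell/d})$. In a sweep, the conditional $\mu$-average of $\varrho_j$ is then at most $(1+\epsilon)\varrho_{j-1}$, with $\epsilon=C\sqrt{\ell/d}$. Jensen's inequality, applied at each step, gives

$$\int\phi(\varrho_n)\prod_{j=1}^n\vartheta_j^{-1}\,d\mu\le Cd\,e^{n\epsilon}. \tag{15}$$

Now fix a rounded sequence and average over the bonds. Given $V_1,\dots,V_j$, the matrix $\varrho_j$ is the Gram matrix of the images of fixed vectors under $V_{j+1}$. Moreover,

$$\vartheta_j^K\le\max_{|S|=K}\frac{\det(\varrho_j)_{SS}}{\prod_{a\in S}(\varrho_j)_{aa}}.$$

Each ratio is a product, over $i=1,\dots,K-1$, of the squared sine between one image and the span of $i$ earlier images. Given the earlier images, the next is an isotropic Gaussian shifted within their span. Its squared sine is therefore stochastically dominated by a $\mathrm{Beta}(d-i,i)$ variable, whose $d$th moment is at most $2^{-i}$. Hence

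$$\mathbb E\prod_j\vartheta_j^{Kd}\le\big(d^K2^{-K(K-1)/2}\big)^n.$$

For $K\ge C\sqrt{d\ell}$, Markov's inequality and a union bound show that, with high probability, all rounded sequences satisfy $\prod_j\vartheta_j\le e^{-nK/4d}$. Take $K=\lceil C'd\ell/n\rceil$ with $C'$ large. Then (15) gives $\int\lambda_K(\varrho_n)d\mu\le d^{-2}$ for every sweep. The conditional average of $\|T'\|_2^2$ over the later outcomes is $\omega$. This proves (14), and hence (3).

*Separable measurements.* For a $d\times K$ matrix $Y$ of full rank, let $t_i(Y)$ be the squared Gram–Schmidt lengths of its columns. Let $x_1\ge\dots\ge x_K$ be the eigenvalues of $Y^\dagger Y$. The Gelfand–Naimark formula for the spherical function at zero [17] states that

$$\Xi(Y):=\int_{U(K)}\prod_it_i(Yu)^{\,i-(K+1)/2}\,du=\prod_{i<j}\frac{\sqrt{x_ix_j}\,\ln(x_i/x_j)}{x_i-x_j}.$$

In particular, $(x_K/x_1)^{K(K-1)/4}\le\Xi(Y)\le1$.

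Suppose the law of an invertible random matrix $M$ is invariant under right multiplication by unitaries. A QR decomposition of $Yu$ then gives $\mathbb E\,\Xi(MY)=\Xi(Y)\,\mathbb E\,\Xi(M_{[K]})$, where $M_{[K]}$ consists of the first $K$ columns.

We may insert an independent Haar unitary to the right of each diagonal factor in $\hat T_n$ without changing its law. Each such factor contributes at most 1. For a Gaussian factor the $t_i$ are independent Gamma variables, so it contributes

$$\frac{\Gamma\big(d-\frac{K-1}2\big)^K}{\prod_{i=1}^K\Gamma(d-i+1)}\le\exp\Big(-\frac{K(K^2-1)}{24d}\Big).$$

The inequality uses $(\ln\Gamma)''\ge1/d$ on $(0,d]$.

Every $d\times d$ matrix has $K$ columns whose least singular value is at least $1/d$ times its $K$th singular value [18]. Summing over column sets and using Markov's inequality,

$$\mathbb P\big(\lambda_K(\varrho_n)>d^{-3}\lambda_1(\varrho_n)\big)\le d^{2K^2}e^{-nK^3/25d}.$$

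For $K=\lceil C'\max\{(d^2\ell)^{1/3},\,d\ell/n\}\rceil$ this survives the union over rounded sequences. By (12) and (13), $\int\|T'\|_2^2\|\hat T_n\|_2^2d\mu\le Cd\omega$. So (14) holds for every separable measurement, which proves (4). ∎

***Relation to matrix-product states.—*** With equal bonds, the interior of the chain (1) is the matrix-product state $A^a=Ve_ae_a^{\mathsf T}$. We prove Theorem 3 by perturbing around $A^a=We_ae_a^{\mathsf T}$ with $W$ a suitable unitary. For a general tensor write $A_v=\sum_av_aA^a$.

*Choice of $W$.* We require that $W$ has no zero entries and that, for all $k$-element sets $S,S'$,

$$\text{the }k^2\text{ vectors }We_a\circ\overline{We_b}\quad(a\in S,\ b\in S')\text{ are linearly independent.} \tag{16}$$

The group $U(d)$ is Zariski dense in $GL_d(\mathbb C)$, and on it $\bar W=(W^{-1})^{\mathsf T}$. It therefore suffices to satisfy (16) for each pair $S,S'$ separately, with an invertible $W$ and with $(W^{-1})^{\mathsf T}$ in place of $\bar W$.

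Let $\Pi=(\delta_{ab})_{a\in S,b\in S'}$. The identity

$$\Pi=\sum_{a,b}(\Pi_{ab}+1)e_ae_b^{\mathsf T}-\mathbf 1\mathbf 1^{\mathsf T}$$

writes $\Pi$ as a sum of $k^2+1\le d$ rank-one matrices that span all $k\times k$ matrices. Use their left and right factors as the rows of two $d\times k$ matrices $x,y$, padded with zeros. Both have rank $k$, and $x^{\mathsf T}y=\Pi$. Their columns therefore extend to a pair of dual bases, which gives the required matrix.

The products $A^aA^b=W_{ab}We_ae_b^{\mathsf T}$ span all matrices. So this tensor, and every nearby one, is injective after blocking two sites.

*An invariant family of codes.* Let $\delta(X)$ be the least singular value of the $d\times k^2$ matrix with columns $Xe_i\circ\overline{Xe_j}$. It is positive exactly when $w\mapsto X^\dagger D_wX$ maps $\mathbb R^d$ onto the Hermitian matrices.

For every code $X$, we have $\delta(WD_vX)>0$ on a dense subset of $\mathbb T$. To see this, write $\bar v_a=1/v_a$, so that the maximal minors become Laurent polynomials in $v$. For $v_a=t^a$ and $t\to\infty$, the ranges of $D_vX$ and $D_v^{-1}\bar X$ converge to coordinate subspaces. By (16), some minor is not identically zero.

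The matrices $vv^\dagger$ with $v\in\mathbb T$ average to $I$ and affinely span the Hermitian matrices with unit diagonal. So $I$ is interior to their convex hull, even when $v$ is restricted to a dense subset. We can thus choose $v_1,\dots,v_n\in\mathbb T$ and weights $p_i>0$ such that the $v_iv_i^\dagger$ affinely span, $\sum_ip_iv_iv_i^\dagger=I$, and every $\delta(WD_{v_i}X)>0$.

The last condition is open in $X$, and the set of codes is compact. Hence there is $\delta_0>0$ such that, for every $X$, the choice can be made with $\delta(WD_{v_i}X)>\delta_0$. Let $\mathcal X$ be the nonempty compact set of codes with $\delta\ge\delta_0$.

*Perturbation.* For $X\in\mathcal X$ and a nearby tensor normalized by $\sum_aA^{a\dagger}A^a=I$, consider the following equations in $v_i\in\mathbb C^d$ and $p_i\in\mathbb R$:

$$(A_{v_i}X)^\dagger A_{v_i}X=I\ \ (i<n),\qquad\sum_ip_i(v_iv_i^\dagger-I)=0,\qquad\sum_ip_i=1.$$

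By normalization, they imply the first equation for $i=n$ as well. At the unperturbed solution the derivative is block triangular and onto:

- The moduli of the entries of $v_i$, for $i<n$, control the $i$th equation, because $\delta(X)>0$.
- The moduli of the entries of $v_n$ control the diagonal of the second equation.
- The weights leave all of these fixed and control the rest, by affine spanning.

The implicit function theorem and compactness of $\mathcal X$ give a neighborhood $\mathcal O$ among normalized tensors with the following property. For every tensor in $\mathcal O$ and every $X\in\mathcal X$, some measurement makes every $A_vX$ proportional to a code in $\mathcal X$.

*Removing the normalization.* At the base tensor, the transfer map $\mathcal T(R)=\sum_aA^{a\dagger}RA^a$ fixes $I$. By Perron–Frobenius for the positive matrix $(|W_{ba}|^2)$, its eigenvalue 1 is simple and strictly dominant. For any sufficiently close tensor, with dominant eigenvalue $\lambda$, the matrices $R_j=\lambda^{-j}\mathcal T^j(I)$ are therefore close to $I$ uniformly in $j$. The tensors $\lambda^{-1/2}R_j^{1/2}A^aR_{j+1}^{-1/2}$ are normalized and lie in $\mathcal O$.

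Start from any $X\in\mathcal X$ and put $Y=R_{L-2}^{-1/2}X$. We obtain a sweep for which $A_{v_{L-1}}\cdots A_{v_2}Y$ is always proportional to an isometry. The filter $Y/\|Y\|$ on the first index succeeds with probability $k/(\|Y\|^2\operatorname{tr}R_{L-2})\ge k/2d$. It commutes with the sweep and cannot increase the average entanglement, which gives the bound on $E_\to$. ∎

***Conclusions.—*** At large patch dimension, the chain (1) has a bipartite localization length of two patches, yet it carries about half of the qubits of a patch over distances nearly exponential in $d$. Under optimal sweeps, the entanglement follows the $\ln(d/L)$ decay familiar from Ginibre products up to $L\approx\sqrt d$ and then levels off. Theorem 3 shows that, with adaptive generalized measurements, an infinite entanglement length requires neither symmetry nor fine tuning.

Three questions remain open. For protocols that visit the patches in arbitrary order or repeatedly, we locate the plateau only between $\frac12\ln d$ and $\frac23\ln d$. Our measurements are shown to exist, but we give no efficient way to compute them. Finally, we have not treated superpositions of several terms, where the operational length would offer a further test of the universality proposed in Ref. [1].
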